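# Full Newton steps in the primal interior-point method for inequality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The barrier function of Lukšan, Stuchlý and Vlček is finite on the whole space, so a Newton step never has to be shortened to stay in its domain. We ask where the full steps lead and what is lost by rejecting them. For a convex quadratic program in $n\ge2$ variables whose barrier function has a unique minimizer, $n$ full steps map all of $R^n$ into a bounded set, and $n-1$ steps need not do so. A local version holds at strictly complementary KKT points of nonconvex problems, without a constraint qualification. For regular convex problems with linear constraints, the trust-region algorithm admits a locally superlinear barrier update if and only if every active multiplier is at least one. Skipping the descent test once after each reduction of the barrier parameter removes this threshold.

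**Keywords:** Nonlinear programming, interior-point methods, penalty-barrier functions, Newton method, trust-region methods, degeneracy, superlinear convergence.

## 1 Introduction

We study the problem

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad c_i(x)\le0,\quad 1\le i\le m,\tag{1}$$

where $x\in R^n$. The method of Lukšan, Stuchlý and Vlček [10] is built on the function

$$f(x)-\mu\sum_{i=1}^m\log s_i+\frac1{2\mu}\sum_{i=1}^m(c_i(x)+s_i)^2,$$

from which the slacks $s_i>0$ are removed by exact minimization. Up to a term independent of $x$, the result is

$$B(x;\mu)=f(x)+\mu\sum_{i=1}^m\varphi\Big(\frac{c_i(x)}\mu\Big),\tag{2}$$

$$\varphi(t)=\log U(t)+\frac{U(t)^2-1}2,\qquad U(t)=\frac{t+\sqrt{t^2+4}}2.\tag{3}$$

For the classical logarithmic barrier, the Newton step that follows a large reduction of $\mu$ is typically infeasible [17], and the undamped iteration ends there. For (2) it can go on, although the algorithm of [10] discards every step that increases $B$. We ask what these steps would achieve and what it costs to discard them. Each of our results uses one of the following assumptions.

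**Assumption 1.** The functions $c_i$ are affine, $f$ is a convex quadratic (possibly linear), and $B(\cdot\,;\mu)$ has exactly one minimizer.

**Assumption 2.** The functions $f$ and $c_i$ are twice continuously differentiable near a feasible point $x^*$. With $I=\{i:c_i(x^*)=0\}\neq\emptyset$, there are numbers $u_i^*>0$ such that $\nabla f(x^*)+\sum_{i\in I}u_i^*\nabla c_i(x^*)=0$.

**Assumption 3.** Assumption 2 holds, the functions $c_i$ are affine, and $f$ is convex and three times continuously differentiable. The active constraint gradients are linearly independent, and $\nabla^2f(x^*)$ is positive definite on their orthogonal complement.

Under Assumption 1, the Newton iterates enter a bounded set independent of the starting point after $\max(n,2)$ full steps (Theorem 1). The mechanism is that a long step overshoots a new, linearly independent constraint, which all later steps keep under control.

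Under Assumption 2, the same mechanism works locally. Let $r$ be the rank of the active gradients. Then $r+1$ trust-region steps with suitably increasing radii, all accepted, bring every active constraint within $O(\mu)$ of zero (Theorem 2).

Under Assumption 3, the descent test produces a threshold. If an active multiplier is below one, no choice of the reduced values of $\mu$ gives R-superlinear convergence. Otherwise a simple choice does so locally (Theorem 3). Multiplying $f$ by a constant can therefore change the attainable rate. If all active multipliers exceed one, the original update of [10] is itself superlinear for an explicit set of starts (Theorem 4).

Earlier remedies for the difficulty described in [17] change the first Newton system after a reduction [4], [7], use a line search [18], [19], or pass to primal-dual variables; see [8], [9] for recent results. Here the linear system is left unchanged. Global results for the Newton method usually require damping [11], [12], [6] or an order structure [13]. In particular, the bounds based on self-concordance [12], [6] grow with the initial gap in function values. The function $\varphi$ is, up to normalization, the conjugate of a logarithmic-quadratic kernel of [1], and a related elimination of slacks is developed in [5]. Our main tool is the boundedness of scaled pseudoinverses [14], [15], which also underlies [16]. Accepting uphill steps temporarily is the idea of the watchdog technique [3]. We know of no earlier counterpart of Theorem 1 or of the threshold.

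Section 2 recalls the method. Sections 3 and 4 treat steps taken without a descent test, globally and locally. Section 5 concerns rates of convergence, and Section 6 contains an example.

## 2 Description of the method

Since $t=U(t)-1/U(t)$, differentiation gives $\varphi'=U$ and

$$\omega(t):=\varphi''(t)=\frac{U^2}{1+U^2},\qquad \kappa(t):=U-t\,\omega(t)=\frac{2U}{1+U^2},\qquad \varphi'''(t)=\frac{2U^3}{(1+U^2)^3}.\tag{4}$$

All three functions take values in $(0,1]$. The function $\omega$ is increasing, and $\kappa(t)\to0$ as $t\to-\infty$. From $\varphi(0)=0$, $U(0)=1$ and $U(-t)=1/U(t)$ we obtain

$$t\le\varphi(t)\le t+\frac{t^2}2,\qquad \varphi(t)\ge\frac{t^2}4\ \ (t\ge0),\qquad \varphi(t)+\varphi(-t)=\frac{t^2}2.\tag{5}$$

Put $t_i=c_i(x)/\mu$, $u_i=U(t_i)$ and $G=\nabla^2f+\sum u_i\nabla^2c_i$. The gradient and the Hessian of (2) are

$$g=\nabla f+\sum_{i=1}^mu_i\nabla c_i,\qquad H=G+\frac1\mu\sum_{i=1}^m\omega(t_i)\nabla c_i\nabla c_i^T .$$

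A scalar added to a matrix stands for a multiple of the identity.

**Lemma 1.** *Let $(H+\lambda)d=-g$. Put $t_i'=(c_i+\nabla c_i^Td)/\mu$ and $w_i=u_i+\omega(t_i)(t_i'-t_i)$. Then*

$$\nabla f+Gd+\lambda d+\sum_{i=1}^m w_i\nabla c_i=0,\qquad w_i=\omega(t_i)t_i'+\kappa(t_i),\tag{6}$$

$$t_i'=(1+u_i^{-2})w_i-2/u_i,\qquad U(t_i')\ge w_i.\tag{7}$$

**Proof.** The equalities follow by substitution from (4). The inequality holds because $w_i$ is the value at $t_i'$ of a tangent to the convex function $U$. □

The algorithm uses the subproblem

$$\text{minimize}\quad Q(d)=g^Td+\tfrac12d^THd\quad\text{subject to}\quad\|d\|\le\Delta.\tag{8}$$

As in Section 4 of [10], all computations are exact and the termination tolerances are zero. For positive definite $H$, the Newton and Cauchy steps are $d_N=-H^{-1}g$ and $d_C=-(g^Tg/g^THg)g$.

**Algorithm 1.**

**Data:** $0<\tau<1$, $0<\underline\rho<\overline\rho<1$, $0<\underline\beta<1<\overline\beta$, $0<\Delta_1\le\overline\Delta$, $\mu_1>0$, $x_1\in R^n$. Repeat the following for $k=1,2,\dots$

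**Step 1:** *Direction.* If $H$ is positive definite and $\|d_N\|\le\Delta_k$, take $d=d_N$. If $H$ is positive definite and $\|d_N\|>\Delta_k$, take either the solution of (8) or a dog-leg step $\alpha d_C+\alpha'd_N$ of length $\Delta_k$, where $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le1$. The choice for other matrices $H$ will not matter.

**Step 2:** *Descent test.* Let $\rho=(B(x_k+d;\mu_k)-B(x_k;\mu_k))/Q(d)$, with $\rho=1$ if $d=0$. Set $x_{k+1}=x_k+d$ if $\rho>0$, and $x_{k+1}=x_k$ otherwise.

**Step 3:** *Radius.* Multiply the radius by $\underline\beta$ if $\rho<\underline\rho$ and by $\overline\beta$ if $\rho>\overline\rho$, without exceeding $\overline\Delta$.

**Step 4:** *Barrier parameter.* If $\rho\ge\underline\rho$ and

$$\|g(x_k;\mu_k)\|^2\le\tau\mu_k,\tag{9}$$

choose $\mu_{k+1}\in(0,\mu_k]$. Otherwise set $\mu_{k+1}=\mu_k$.

The choice made in [10] is

$$\mu_{k+1}=\|g(x_k;\mu_k)\|^2.\tag{10}$$

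## 3 Full steps from an arbitrary point

**Lemma 2** ([14], [15]). *For every matrix $A$ there is a constant $\chi$ such that $\|\Omega A^Ty\|\le\chi\|A\Omega A^Ty\|$ for all vectors $y$ and all positive definite diagonal matrices $\Omega$.*

The cited result states that $\Omega A^T(A\Omega A^T)^{-1}$ is bounded uniformly in $\Omega$ when $A$ has full row rank. The general case follows by restriction to the range of $A$.

The next lemma concerns a sequence of finite orbits. The index of the sequence is omitted, and all limits and bounds refer to it.

**Lemma 3.** *Let $A=[a_1,\dots,a_m]$ and $p=-A\hat u$ with $\hat u>0$ be fixed. Suppose that sequences $y_0,\dots,y_N$ satisfy, for $0\le k<N$,*

$$p+Aw_k+\lambda_ky_{k+1}\to0,\qquad w_{k,i}=\omega(t_{k,i})t'_{k,i}+\kappa(t_{k,i}),\tag{11}$$

*where $\lambda_k\ge0$, and $t_k-A^Ty_k$ and $t_k'-A^Ty_{k+1}$ are bounded. Suppose that each $a_i^Ty_k$ has a limit in $[-\infty,\infty]$. Define*

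$$M_k=\{i:\lim a_i^Ty_k>-\infty\},\qquad L_k=\operatorname{span}\{a_i:i\in M_k\},$$

*and let $L$ be the range of $A$. Then the following hold for $0\le k<N$.*

*(a) The sequence $a^Ty_{k+1}$ is bounded for every $a\in L_k$. In particular, $M_k\subset M_{k+1}$.*

*(b) If $L_{k+1}\ne L$, then $\dim L_{k+1}>\dim L_k$.*

*(c) If $\lambda_0=0$ and $L_1\ne L$, then $\dim L_1\ge2$.*

**Proof.** (a) Let $\Omega=\operatorname{diag}(\omega(t_{k,i}))$. The vector $w_k-\Omega A^Ty_{k+1}$ is bounded, so $(A\Omega A^T+\lambda_k)y_{k+1}$ is bounded by (11). Its norm is at least $\lambda_k\|y_{k+1}\|$. Hence both $\lambda_ky_{k+1}$ and $A\Omega A^Ty_{k+1}$ are bounded. By Lemma 2, so are $\Omega A^Ty_{k+1}$ and $w_k$. For $i\in M_k$, the weight $\omega(t_{k,i})$ is bounded away from zero, and thus $a_i^Ty_{k+1}$ is bounded.

(b) Pass to a subsequence on which $w_k\to\bar w$ and $\lambda_ky_{k+1}\to\bar y$. Then $A(\hat u-\bar w)=\bar y$, so that

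$$b:=\sum_{i\notin M_{k+1}}(\hat u_i-\bar w_i)a_i-\bar y\ \in L_{k+1}.\tag{12}$$

The sum is nonempty because $L_{k+1}\ne L$. For $i\notin M_{k+1}$ we have $t'_{k,i}\to-\infty$. We also have $i\notin M_k$ by (a), and therefore $\kappa(t_{k,i})\to0$. It follows that $\bar w_i\le0$, so all coefficients in the sum are positive.

If $\bar y\neq0$, then $\lambda_k\bar y^Ty_{k+1}\to\|\bar y\|^2$, so $\bar y^Ty_{k+1}$ is eventually positive. In either case $b^Ty_{k+1}\to-\infty$. By (a), $b\notin L_k$.

(c) Take $k=0$ in (12), where now $\bar y=0$. By (b), it suffices to exclude $\dim L_1=1$. In that case $b=\alpha a_j$ for some $j\in M_1$. Since $b^Ty_1\to-\infty$ and $a_j^Ty_1$ is bounded below, $\alpha<0$. No index in the sum (12) belongs to $M_0$, so $b^Ty_0\to-\infty$ as well. Thus $a_j^Ty_0\to+\infty$ and $j\in M_0$, which contradicts $b\notin L_0$. □

**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal N(x)=x-H^{-1}g$ be the Newton map of $B(\cdot\,;\mu)$. It is defined on $R^n$, and the set $\mathcal N^k(R^n)$ is bounded whenever*

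$$k\ge n+1-\operatorname{rank}\nabla^2f\qquad\text{or}\qquad k\ge n\ge2.$$

*For every $n\ge2$ there is a linear program satisfying Assumption 1 for which $\mathcal N^{n-1}(R^n)$ is unbounded.*

**Proof.** (a) Up to a constant, $f(x)=p^Tx+\frac12\sum_j(l_j^Tx)^2$. By the last identity in (5), the term $\frac12(l_j^Tx)^2$ is exactly the contribution to (2) of the two constraints $\pm\sqrt\mu\,l_j^Tx\le0$. We append these pairs and treat the objective as linear.

Let $A$ contain all the constraint gradients. Stationarity at the minimizer gives $p=-A\hat u$ with $\hat u>0$. Then $B$ is constant along $\ker A^T$, so uniqueness gives $\operatorname{rank}A=n$. Hence $H$ is positive definite everywhere.

(b) The sets $\mathcal N^k(R^n)$ decrease with $k$, so it suffices to treat $k=n+1-\operatorname{rank}\nabla^2f$ and $k=n\ge2$. Suppose that $\|\mathcal N^k(x)\|\to\infty$ along a sequence of points $x$. By (6), a subsequence of the orbits $y_j=\mathcal N^j(x)/\mu$ satisfies the hypotheses of Lemma 3 with $\lambda_j=0$ and $L=R^n$.

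At least one constraint of each appended pair belongs to $M_0$, so $\dim L_0\ge\operatorname{rank}\nabla^2f$. If $n\ge2$, part (c) of the lemma also gives $\dim L_1\ge2$. In both cases part (b) yields $L_{k-1}=R^n$. By part (a), $y_k$ is bounded, a contradiction.

(c) Take $f=0$, $\mu=1$ and the simplex defined by $c_i=x_i$, $1\le i\le n$, and $c_0=-1-\sum x_i$. Write $q_i=1/u_i$. By (6), all the $w_i$ have a common value $w$. From (7) and $\sum_{i=0}^nt_i'=-1$ we get

$$t_i'=(1+q_i^2)w-2q_i,\qquad w=\frac{2\sum q_i-1}{\sum(1+q_i^2)}.$$

Start at $x_i=-T^{n+1-i}$ and let $T\to\infty$. We claim that after $k\le n-1$ steps, $t_i$ is bounded below for $i\le k$, and $t_i\sim-2^kT^{n+1-i}$ for $i>k$. This is true for $k=0$.

If it holds for some $k\le n-2$, then $q_i$ is bounded for $i\le k$, $q_i\sim-t_i$ for $i>k$, and $w\sim2/q_{k+1}$. Hence $t_i'$ is bounded for $i\le k$, and $t_i'\sim2t_i$ for $i>k+1$. Since the $t_i'$ sum to $-1$, we have $t'_{k+1}\to+\infty$. This proves the claim. After $n-1$ steps, the last coordinate is asymptotic to $-2^{n-1}T$. □

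**Remark 1.** Assumption 1 holds for every $\mu>0$ if the convex quadratic program has a nonempty bounded solution set. Theorem 1 asserts boundedness, not convergence, and its proof gives no explicit radius. It does show that $\max(n,2)$ full steps make the gap $B-\min B$ bounded independently of the starting point.

**Remark 2.** For linear $f$, the boundedness proof uses few properties of $\varphi$. It needs $\varphi'>0$. It needs $\varphi''$ to be bounded above, and bounded away from zero on every half-line $[a,\infty)$. Finally, $\varphi'-t\varphi''$ must be bounded and tend to zero at $-\infty$. The conclusion therefore also holds for the quadratic-logarithmic penalty of [2]. It fails for the exponential penalty, since the Newton map of $e^x-x$ is $x-1+e^{-x}$.

## 4 Degenerate nonlinear problems

From now on, $A$ has the columns $a_i=\nabla c_i(x^*)$, $i\in I$, and $p=\nabla f(x^*)=-Au^*$. The next theorem requires no convexity, constraint qualification or second-order condition.

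**Theorem 2.** *Let Assumption 2 hold and let $r=\operatorname{rank}A$. There are constants $\varepsilon>0$ and $K$ with the following property. Suppose that $0<\mu\le\varepsilon$ and*

$$\|x_0-x^*\|\le\varepsilon\Delta_0,\qquad 0<\Delta_{k-1}\le\varepsilon\Delta_k\ \ (1\le k\le r),\qquad 0<\Delta_r\le\varepsilon\sqrt\mu.\tag{13}$$

*Let $x_{k+1}=x_k+d_k$, where $d_k$ solves (8) at $x_k$ with radius $\Delta_k$. Then*

$$\|A^T(x_{r+1}-x^*)\|\le K\mu,\qquad |c_i(x_{r+1})|\le K\mu\quad(i\in I).$$

*If the active constraints are affine, the last condition in (13) can be weakened to $0<\Delta_r\le\varepsilon$.*

**Proof.** (a) For small $\varepsilon$, all the points lie within $2\Delta_r$ of $x^*$. The second estimate thus follows from the first by Taylor's formula. If the first is false, there is a sequence of orbits with $\varepsilon\to0$ and $\|A^Ty_{r+1}\|\to\infty$, where $y_k=(x_k-x^*)/\mu$. Put $E=\Delta_r^2/\mu$ in general and $E=0$ in the affine case. Then $\mu$, $\Delta_r$ and $E$ tend to zero.

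(b) The optimality conditions of (8) give $(H+\lambda_k/\mu)d_k=-g$ with $\lambda_k\ge0$, and $\|d_k\|=\Delta_k$ if $\lambda_k>0$. We estimate the terms of (6).

For $i\notin I$, the numbers $u_i$, $\omega(t_i)/\mu$ and $w_i$ are $O(\mu)$. For $i\in I$,

$$t_i=a_i^Ty_k+O(E),\qquad t_i'=a_i^Ty_{k+1}+O(E),\qquad u_i+|w_i|=O(1+\Delta_r/\mu).$$

Hence $u_i\nabla^2c_i(x_k)d_k$ and $w_i(\nabla c_i(x_k)-a_i)$ are $O(\Delta_r+E)$. In the affine case they vanish. With $w_k=(w_i)_{i\in I}$, we obtain

$$p+Aw_k+\lambda_k(y_{k+1}-y_k)\to0.\tag{14}$$

(c) By (13), $\|x_k-x^*\|=O(\varepsilon\Delta_k)$. When $\lambda_k>0$ the step has length $\Delta_k$, so in all cases $\lambda_k\|y_k\|=O(\varepsilon)\lambda_k\|y_{k+1}\|$. With $\Omega$ as in the proof of Lemma 3, (14) gives

$$\lambda_k\|y_{k+1}\|\le\|(A\Omega A^T+\lambda_k)y_{k+1}\|\le O(1)+\lambda_k\|y_k\|.$$

Thus $\lambda_ky_{k+1}$ is bounded, $\lambda_ky_k\to0$, and (14) becomes (11). On a subsequence, Lemma 3(b) gives $L_r=L$. By Lemma 3(a), $A^Ty_{r+1}$ is then bounded, a contradiction. □

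**Corollary 1.** *Let Assumption 2 hold with $r=n$, and let $1<\sigma<2$. If the active constraints are affine, any $\sigma>1$ is allowed. There is a constant $K'$ such that the following holds for all small $\mu$. If $\|x_0-x^*\|\le K'\mu$, then $n+1$ exact trust-region steps for $B(\cdot\,;\mu^\sigma)$, with radii $\Delta_k=\mu|\log\mu|^{k+1}$ and no descent test, give $\|x_{n+1}-x^*\|\le K'\mu^\sigma$.*

Indeed, these radii satisfy the hypotheses of Theorem 2 for the parameter $\mu^\sigma$, and $A^T$ is injective. Repeating the cycle gives R-order at least $\sigma$ per cycle, however many dependent constraints are active.

## 5 Rate of convergence

Assumption 3 is in force throughout this section, so $H$ is positive definite near $x^*$ for every $\mu>0$. The vectors $c$, $u$ and $w$ are restricted to $I$. The letter $C$ denotes positive constants independent of the current point and of $\mu$. Put

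$$u_{\min}=\min_{i\in I}u_i^*,\qquad t_i^*=u_i^*-1/u_i^*,\qquad \tilde f=f+\mu\sum_{i\notin I}\varphi(c_i/\mu).$$

The function $\tilde f$ is convex. Near $x^*$, its derivatives of orders one to three differ from those of $f$ by $O(\mu)$, and $\nabla\tilde f$ extends smoothly to $\mu=0$.

The map $(x,u)\mapsto(\nabla f(x)+Au,\,c(x))$ has a nonsingular Jacobian at $(x^*,u^*)$. Apply the implicit function theorem to $\nabla\tilde f+Au=0$, $c_i=\mu(u_i-1/u_i)$. It shows that the minimizer of $B$ and its multipliers are $\bar x=x^*+O(\mu)$ and $\bar u=u^*+O(\mu)$.

We measure errors by

$$h=\|x-\bar x\|,\qquad z_i=1-\bar u_i/u_i<1,\qquad \eta=h^2+\mu\|z\|_\infty^2.$$

The superscript $+$ on these quantities refers to $x^+=x+d_N$. We also use $\psi(z;a)=z+a^2z/(1-z)$ for $z<1$. This function vanishes at $z=0$ and satisfies $\partial\psi/\partial z\ge1$.

**Lemma 4.** *If $h$ and $\mu(1+\|z\|_\infty^2)$ are sufficiently small, then*

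$$h^++\|w-\bar u\|\le C\eta,\qquad u_i^+\ge\bar u_i-C\eta.\tag{15}$$

*If moreover $\|z\|_\infty\le1$, then*

$$|\psi(z_i^+;\bar u_i)-z_i^2|\le C\eta.\tag{16}$$

**Proof.** Subtracting the equations for $(\bar x,\bar u)$ from (6) and (7) gives

$$\nabla^2\tilde f(x)(x^+-\bar x)+A(w-\bar u)=O(h^2),$$

$$a_i^T(x^+-\bar x)-\mu(1+u_i^{-2})(w_i-\bar u_i)=\mu z_i^2/\bar u_i.$$

Since $1/u_i=(1-z_i)/\bar u_i$, the matrix of this system is close to the nonsingular Jacobian above. This proves the first estimate in (15). The second follows from $u_i^+\ge w_i$. Finally, $\bar u_ia_i^T(x^+-\bar x)/\mu=\psi(z_i^+;\bar u_i)$, so the second equation of the system gives (16). □

Let $\mathcal D_\varepsilon$ be the set of pairs $(x,\mu)$ with $\|x-x^*\|\le\varepsilon$, $0<\mu\le\varepsilon^2$ and $u_i\ge u_i^*-\varepsilon$ for $i\in I$. No upper bound is imposed on the $u_i$.

**Lemma 5.** *The following hold for every sufficiently small $\varepsilon>0$.*

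*(a) A Newton step from $\mathcal D_\varepsilon$ stays in $\mathcal D_\varepsilon$, has length at most $2\varepsilon$, and has $\rho>\overline\rho$.*

*(b) Test (9) holds after at most $\log_2\log(1/\mu)+C$ such steps.*

*(c) If $\|x-x^*\|$ and $\mu$ are sufficiently small and $(x,\mu)$ satisfies (9), then $(x,\mu)\in\mathcal D_\varepsilon$, $\|d_N\|=O(\sqrt\mu)$, and*

$$\|x^+-x^*\|=O(\mu),\qquad c_i(x^+)=\mu t_i^*+O(\mu^2).\tag{17}$$

**Proof.** (a) In $\mathcal D_\varepsilon$ we have $\|z\|_\infty\le1$ and $\eta=O(\varepsilon^2)$, so (15) gives the first two assertions. The weights $\omega(t_i)$ are bounded away from zero. Hence the increments $\nu_i=t_i'-t_i=(w_i-u_i)/\omega(t_i)$ satisfy the one-sided bound $\nu_i\le C\varepsilon$. As $0<\varphi'''\le1$, Taylor's formula yields

$$B(x^+;\mu)-B(x;\mu)-Q(d_N)\le C\varepsilon\big(\|d_N\|^2+\mu\|\nu\|^2\big).$$

By Assumption 3, $-Q(d_N)=d_N^THd_N/2\ge(\|d_N\|^2+\mu\|\nu\|^2)/C$. Thus $\rho\ge1-C\varepsilon$.

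(b) By (16) and the definition of $\psi$, we have $|z_i^+|\le z_i^2/(1+\bar u_i^2)+C\eta$. Put $Z=\max(\|z\|_\infty,\Lambda h)$. Choose the constant $\Lambda$ large, and then $\varepsilon$ small. Then $Z\le1$, and together with (15) we get $Z^+\le\vartheta Z^2$ for a fixed $\vartheta<1$. After $j\ge1$ steps, $Z\le\vartheta^{2^j-1}$. The assertion follows from

$$g=\sum_{i\in I}\frac{\bar u_iz_i}{1-z_i}\,a_i+O(h).\tag{18}$$

(c) By (9) and linear independence, $u$ is close to $u^*$. Hence $c(x)=O(\mu)$, while $\nabla f(x)+Au=O(\sqrt\mu)$. The inverse function theorem gives $\|x-x^*\|+\|u-u^*\|=O(\sqrt\mu)$. So $\eta$ and $\|z\|^2_\infty$ are $O(\mu)$, and Lemma 4 gives (17). □

If $u_i^*<1$, then by (17) each reduction of $\mu$ takes place strictly inside the $i$-th constraint. The next lemma shows the effect of a large reduction at such a point.

**Lemma 6.** *Consider sequences with $\mu\to0$, $\theta=\mu/\mu'\to\infty$, $\|x-x^*\|=O(\mu)$, $\Delta/\mu\to\infty$ and $c_l(x)\le-\mu/C$ for a fixed $l\in I$. Let $d$ be the direction given by Step 1 for $B(\cdot\,;\mu')$ at $x$ with radius $\Delta$. Then eventually $B(x+d;\mu')>B(x;\mu')$.*

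**Proof.** All derivatives and multipliers refer to $\mu'$, and we may pass to subsequences freely. Assume that $u_i$ is bounded away from zero for $i\in M$ and tends to zero for $i\in I\setminus M$. Note that $u_l=O(1/\theta)$ and $\|u\|=O(\theta)$.

(a) We have $\|d_N\|/\mu\to\infty$. Otherwise $t_l'=O(\theta)$ on a subsequence, and then $w_l=O(1/\theta)$ by (4) and (6). But (6) also gives $p+Aw\to0$, that is, $w\to u^*$, a contradiction. Consequently $\|d\|/\mu\to\infty$.

(b) Let $\tilde d=-(H+\lambda)^{-1}g$ with $\lambda\ge0$, $\|\tilde d\|/\mu\to\infty$ and $\tilde d/\|\tilde d\|\to e$. We show that

$$p^Te\le0,\qquad A^Te\ne0.\tag{19}$$

Put $\xi=x+\tilde d-x^*$, so that $\xi/\|\tilde d\|\to e$. By (6),

$$p+\nabla^2\tilde f(x)\xi+\lambda\tilde d+Aw=O(\mu),\qquad w_i=\omega(t_i)\,a_i^T\xi/\mu'+\kappa(t_i).\tag{20}$$

If $A^Te=0$, multiplying (20) by $e/\|\tilde d\|$ gives $e^T\nabla^2f(x^*)e\le0$, contrary to Assumption 3. Multiplying (20) by $\xi$ and dropping nonnegative terms gives

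$$p^T\xi+\frac1{\mu'}\sum_{i\in I}\omega(t_i)(a_i^T\xi)^2+\sum_{i\in I}\kappa(t_i)a_i^T\xi\le O(\mu\|\xi\|).$$

For $i\in M$ this implies $(a_i^T\xi)^2=O(\mu'\|\xi\|)$, so $a_i^Te=0$. For the other indices, $\kappa(t_i)\to0$. Dividing by $\|\xi\|$, we obtain $p^Te\le0$.

(c) We next show that (19) holds for the limit $e$ of $d/\|d\|$. By (b), only a dog-leg step needs attention. Since $g=A(u-u^*)+O(\mu)$, we have $1/C\le\|g\|\le C\theta$. Let $-g/\|g\|\to e_C$.

If $a_i^Te_C\ne0$ for some $i\in M$, then $\|d_C\|=\|g\|^3/g^THg=O(\mu'\|g\|)=O(\mu)$. So $d$ has the same limit direction as $d_N$, and (b) applies.

Otherwise $g^Te_C\to p^Te_C$, and hence $p^Te_C<0$. As $d_C^Td_N\ge0$, the vector $e$ is a nonnegative combination of $e_C$ and the limit direction of $d_N$. Either $e$ equals the latter, or $p^Te<0$. Since $p=-Au^*$, (19) holds in both cases.

(d) From (19) and $u^*>0$ we get $a_i^Te>0$ for some $i\in I$. Thus $c_i(x+d)\ge\|d\|/C$. By (5) and the convexity of $\tilde f$,

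$$B(x+d;\mu')-B(x;\mu')\ge\frac{\|d\|^2}{C\mu'}-C\|d\|-\frac{C\mu^2}{\mu'}.$$

The right side is eventually positive by (a). □

We say that Algorithm 1 has a *close start* if (9) holds for $k=1$, and $\|x_1-x^*\|$ and $\mu_1$ are sufficiently small. The required size may depend on the problem and on the fixed parameters, including $\Delta_1$.

**Theorem 3.** *Let Assumption 3 hold.*

*(a) If $u_{\min}<1$, every run of Algorithm 1 with $\mu_k\to0$ satisfies*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}>0,$$

*whatever the starting point and the values chosen in Step 4.*

*(b) Let $u_{\min}\ge1$ and $1<\sigma<2$, and choose $\mu_{k+1}=\mu_k^\sigma$ in Step 4. From a close start, no step is rejected, and $\|x_k-x^*\|\le\exp(-e^{\sqrt k/C})$ for all large $k$.*

*(c) The conclusion of (b) holds for every $u_{\min}>0$ if the iteration following each reduction accepts its step without a test and leaves $\Delta$ and $\mu$ unchanged.*

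**Proof.** (a) Let $u_l^*<1$ and suppose that $\|x_k-x^*\|^{1/k}\to0$. Let $k_1<k_2<\dots$ be the iterations that reduce $\mu$. Along them, (9) gives $u\to u^*$, and so $c_l/\mu\to t_l^*<0$. Hence $\mu_{k_j}\le C\|x_{k_j}-x^*\|$ and $\mu_{k_j}^{1/k_j}\to0$. As $k_j\ge j$, the reduction factors are unbounded. Keep a subsequence on which they tend to infinity, and write $\mu=\mu_{k_j}$.

Let $N$ be the largest integer with $\Delta_1\underline\beta^{N}\ge\mu^{1/3}$. Then $N>k_j$ for large $j$, and Step 3 guarantees $\Delta_k\ge\mu^{1/3}$ for $k\le N$. By Lemma 5(c), iteration $k_j$ takes the Newton step and reaches a point satisfying (17). A rejected iteration changes neither the point nor the barrier parameter. By Lemma 6, all the iterations $k_j+1,\dots,N$ are therefore rejected when $j$ is large. Consequently

$$\|x_N-x^*\|\ge\mu/C\ge\big(\Delta_1\underline\beta^{N+1}\big)^3/C,$$

which contradicts our supposition.

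(b) Fix $\varepsilon\le\Delta_1/2$ as in Lemma 5. While the iterates are in $\mathcal D_\varepsilon$, full Newton steps are accepted and the radius does not decrease. A reduction from $\mu$ to $\mu^\sigma$ occurs at a point satisfying (17). Since $t_i^*\ge0$,

$$c_i/\mu^\sigma=\mu^{1-\sigma}t_i^*+O(\mu^{2-\sigma})\ge t_i^*-C\mu^{2-\sigma}.$$

Thus the pair remains in $\mathcal D_\varepsilon$. By (15), the error is $O(\mu^{2-\sigma})$ until the next reduction. The $j$-th value of the parameter is $\mu_1^{\sigma^{j-1}}$, and by Lemma 5(b) it is kept for $O(j)$ iterations. So at least $\sqrt k/C$ reductions precede iteration $k$ when $k$ is large, which gives the estimate.

(c) After a reduction, (17) gives $h=O(\mu)$ and $\|z\|_\infty=O(\mu^{1-\sigma})$. Hence $\mu^\sigma(1+\|z\|_\infty^2)=O(\mu^{2-\sigma})$, and Lemma 4 applies with the parameter $\mu^\sigma$. By (15), the Newton step has length $O(\mu^{2-\sigma})$, fits in the trust region and ends in $\mathcal D_\varepsilon$. The rest of (b) is unchanged. □

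It remains to examine the original update (10) when $u_{\min}>1$. Define $\zeta_{0,i}=1$, and define $\zeta_{j+1,i}\in(0,1)$ by $\psi(\zeta_{j+1,i};u_i^*)=\zeta_{j,i}^2$. Put

$$\gamma_j=\Big\|\sum_{i\in I}\frac{u_i^*\zeta_{j,i}}{1-\zeta_{j,i}}\,a_i\Big\|^2,\qquad j\ge1.$$

These numbers depend only on $A$ and $u^*$. With $Z_j=\|\zeta_j\|_\infty$, we have

$$Z_j^2/C\le Z_{j+1}\le Z_j^2/2,\qquad Z_j^2/C\le\gamma_j\le CZ_j^2.\tag{21}$$

In particular, $\gamma_j\le C2^{-2^j}$, and $\gamma_{j+1}/\gamma_j^2$ lies between positive constants.

Fix $0<\delta<1/4$. We call a reduction from $\mu_-$ to $\mu$ *admissible with index $J$* if

$$\mu^{1-\delta}\le\mu_-\le\mu^\delta,\qquad \gamma_{J+1}^{1-2\delta}\le\mu\le\gamma_J/\sqrt\tau.\tag{22}$$

For small $\delta$ this is a mild restriction. On the scale $\log_2\log(1/\mu)$, the values excluded by the second condition have asymptotic density $-\log_2(1-2\delta)$.

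**Theorem 4.** *Let Assumption 3 hold with $u_{\min}>1$. Run Algorithm 1 with update (10) from a close start, and suppose that the first reduction is admissible. Then all steps are accepted full Newton steps. The later values of the barrier parameter are asymptotic to consecutive terms of $\{\gamma_j\}$, and*

$$\|x_k-x^*\|\le\exp\big(-2^{\sqrt{2k}}/C\big)\quad\text{for all large }k.$$

**Proof.** (a) Take $\varepsilon<\min(u_{\min}-1,\Delta_1/2)$ in Lemma 5. In $\mathcal D_\varepsilon$ we have $u_i>1$, that is, $c_i>0$. A reduction of $\mu$ therefore increases every $u_i$, $i\in I$. So the iteration stays in $\mathcal D_\varepsilon$, and Lemma 5(a) applies to every step.

(b) Consider a reduction that is admissible with index $J$. A close start makes $J$ as large as we need. Let $z_j$ and $h_j$ be the errors after $j$ Newton steps with the new parameter $\mu$, and put

$$E_j=\max\big(\|z_j-\zeta_j\|_\infty,\,h_j\big)/Z_j.$$

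By (17) and (22), $E_0=O(\mu/\mu_-+\mu_-)=O(\mu^\delta)$.

While $E_j\le1$, we have $\eta\le Z_j^2(E_j+4\mu)$. From (16) and $\bar u=u^*+O(\mu)$ we then obtain

$$|\psi(z_{j+1,i};\bar u_i)-\psi(\zeta_{j+1,i};\bar u_i)|\le CZ_j^2(E_j+\mu).$$

Since $\partial\psi/\partial z\ge1$, this inequality, (15) and (21) give $E_{j+1}\le C(E_j+\mu)$. Hence $E_j\le C^{J+2}\gamma_J^\delta$ for $j\le J+1$, and this bound tends to zero as $J\to\infty$. By (18), the squared gradient norm after $j$ steps is $\gamma_j(1+o(1))$, uniformly for $1\le j\le J+1$.

(c) Test (9) fails for $j=0$, where $u$ is large. It also fails for $1\le j\le J$, because $\tau\mu\le\sqrt\tau\,\gamma_J$ and $\gamma_j\ge\gamma_J$ when $J$ is large. It holds for $j=J+1$, because $\mu\ge\gamma_{J+1}^{1-2\delta}$. The parameter is therefore kept for exactly $J+2$ iterations and is then replaced by $\gamma_{J+1}(1+o(1))>0$.

By (21) and $\delta<1/4$, this new reduction is admissible with index $J+1$, so the argument repeats. While the index is $J$, we have $k\le(J+3)^2/2$. By (15) and (17), we also have $\|x_k-x^*\|=O(\mu_-)=O(\gamma_J^\delta)$. The stated rate follows. □

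**Remark 3.** Replacing $f$ by $\alpha f$ with $\alpha>0$ multiplies $u^*$ by $\alpha$. Every problem satisfying Assumption 3 thus falls under Theorem 3(a) for $\alpha<1/u_{\min}$ and under Theorem 3(b) for $\alpha\ge1/u_{\min}$. We have not proved the threshold for nonlinear constraints.

## 6 Example

Minimize $-\alpha x$ subject to $x\le0$, where $\alpha>0$. The multiplier is $\alpha$, and by (7) the Newton iteration for $t=x/\mu$ is

$$t^+=\alpha-\frac1\alpha+\alpha\Big(\frac1{U(t)}-\frac1\alpha\Big)^2.$$

Start at the minimizer of $B$ and divide $\mu$ by 1000. The formula gives the following rounded values of $t$.

| $\alpha$ | start | step 1 | step 2 | step 3 | step 4 | limit |
|---|---|---|---|---|---|---|
| $2$ | $1500$ | $1.999$ | $1.515$ | $1.500$ | $1.500$ | $1.5$ |
| $1/2$ | $-1500$ | $1.122\cdot10^6$ | $0.500$ | $-0.757$ | $-1.347$ | $-1.5$ |

Table 1: Full Newton steps after a reduction of the barrier parameter

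For $\alpha=2$, every step decreases $B$. For $\alpha=1/2$, the first step increases $B$ and Algorithm 1 rejects it. Yet the second step would land within $1/\alpha$ of the limit, whatever the size of the reduction.

## References

[1] A. Auslender, M. Teboulle, S. Ben-Tiba: Interior proximal and multiplier methods based on second order homogeneous kernels. Mathematics of Operations Research 24 (1999) 645-668.

[2] A. Ben-Tal, M. Zibulevsky: Penalty/barrier multiplier methods for convex programming problems. SIAM J. Optimization 7 (1997) 347-366.

[3] R.M. Chamberlain, M.J.D. Powell, C. Lemaréchal, H.C. Pedersen: The watchdog technique for forcing convergence in algorithms for constrained optimization. Mathematical Programming Study 16 (1982) 1-17.

[4] A.R. Conn, N.I.M. Gould, P.L. Toint: A note on using alternative second-order models for the subproblems arising in barrier function methods for minimization. Numerische Mathematik 68 (1994) 17-33.

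[5] A. De Marchi, A. Themelis: A penalty barrier framework for nonconvex constrained optimization. arXiv:2406.09901.

[6] D. Goldfarb, L. Lai, T. Lin, J. Zhang: Non-convex self-concordant functions: practical algorithms and complexity analysis. arXiv:2511.15019.

[7] N.I.M. Gould: On the convergence of a sequential penalty function method for constrained minimization. SIAM J. Numerical Analysis 26 (1989) 107-128.

[8] P. Heeman, A. Forsgren: On the asymptotic behavior of a higher-order extrapolation primal-dual interior-point method for nonlinear programming. arXiv:2507.01866.

[9] X.-W. Liu, Y.-H. Dai, Y.-K. Huang: A primal-dual interior-point relaxation method with global and rapidly local convergence for nonlinear programs. arXiv:2007.10803.

[10] L. Lukšan, J. Stuchlý, J. Vlček: Primal interior-point method for large sparse inequality constrained optimization. Technical Report 956, Prague, ICS AS CR, 2005.

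[11] O.L. Mangasarian: A Newton method for linear programming. J. Optimization Theory and Applications 121 (2004) 1-18.

[12] Y. Nesterov, A. Nemirovskii: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia, 1994.

[13] J.M. Ortega, W.C. Rheinboldt: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York, 1970.

[14] G.W. Stewart: On scaled projections and pseudoinverses. Linear Algebra and its Applications 112 (1989) 189-193.

[15] M.J. Todd: A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. Operations Research 38 (1990) 1006-1018.

[16] S.A. Vavasis, Y. Ye: A primal-dual interior point method whose running time depends only on the constraint matrix. Mathematical Programming 74 (1996) 79-120.

[17] M.H. Wright: Why a pure primal Newton barrier step may be infeasible. SIAM J. Optimization 5 (1995) 1-12.

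[18] S.J. Wright: On the convergence of the Newton/log-barrier method. Mathematical Programming 90 (2001) 71-100.

[19] S.J. Wright, F. Jarre: The role of linear objective functions in barrier methods. Mathematical Programming 84 (1999) 357-373.
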